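# Hidden-Layer Gradients of Wide Random ReLU Networks Have Stable Rank Below Eleven

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral account of feature learning rests on two properties of gradients: low stable rank and alignment with incoming features. Both are immediate for a single example. Yang, Simon and Bernstein (2023) found numerically that both survive at large batch size. We show that, in ReLU perceptrons at Gaussian initialization, this requires nothing of the data. In the large-width limit, the gradient of every hidden-to-hidden matrix has stable rank at most $10.619\ldots$, whatever the inputs, labels, batch size, depth, and input and output dimensions. This constant is optimal. From the third layer on, these gradients also align with the features of every input, inside the batch or outside it. At finite width, for residuals independent of the weights, we prove a mean-square bound for every batch, with a constant depending only on depth and an error exponentially small in width.

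## 1 Introduction

Yang, Simon and Bernstein (2023) derive width scaling rules from a condition on the spectral norms of weights and updates. Two steps of their derivation use the structure of the gradient $G$. To compute learning rates, they treat the Frobenius norm $\|G\|_F$ and the spectral norm $\|G\|_*$ as interchangeable. This needs a bound on the *stable rank*
$$\operatorname{srank}(G)=\|G\|_F^2/\|G\|_*^2.$$
To conclude that features move, they need $G$ to stretch incoming features by a constant fraction of $\|G\|_*$.

Their argument for these properties holds the batch size $B$ fixed and assumes that examples do not cancel. It allows a stable rank as large as $B$. Yet on CIFAR-10 they measure a stable rank below $10$ even at large $B$, and they report this as a surprise. Approximately low-rank gradients also motivate compression methods such as PowerSGD and GaLore (Vogels et al., 2019; Zhao et al., 2024).

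A tempting explanation is that ReLU features share a large mean, which puts a spike in the gradient. But the gradient is a *signed* sum over the batch. Suitable labels might cancel the spike and leave the bulk, and for polynomial activations they do. We show that for wide random ReLU networks no labels can do this.

### 1.1 Road map for the paper

Let $\phi(z)=\max(z,0)$. We study the network of hidden width $n$ and depth $L\ge3$ given by
$$h_0(x)=x\in\mathbb R^d,\qquad h_\ell(x)=\phi(W_\ell h_{\ell-1}(x)),\qquad f(x)=W_Lh_{L-1}(x)\in\mathbb R^{n_L}.$$
All weights are initialized independently from $N(0,2/n)$. A *batch* is a list $(x_i,y_i)_{i\le B}$, where the *residual* $y_i\in\mathbb R^{n_L}$ is the derivative of the loss with respect to $f(x_i)$. We allow arbitrary residuals, and hence any differentiable loss and any labels. Backpropagation gives
$$G_\ell=\sum_i\delta_\ell(x_i,y_i)\,h_{\ell-1}(x_i)^\top,\qquad \delta_L=y,\qquad \delta_\ell=\mathbf 1\{W_\ell h_{\ell-1}>0\}\odot W_{\ell+1}^\top\delta_{\ell+1}.$$
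For given residuals, rescaling a layer only multiplies each $G_\ell$ by a scalar. Stable rank and alignment at initialization are therefore the same in the standard, neural tangent and maximal update parametrizations.

Call the layers $2\le\ell\le L-1$ *interior*. Write $|\cdot|$ for the Euclidean norm of a vector or tensor, and put
$$u=\frac{(1,\dots,1)}{\sqrt n},\qquad S=\frac{(4\pi^2-3)(7\pi^2-4)}{\pi^4+14\pi^2-12}=10.619\ldots$$

> **Theorem 1 (Stable rank).** Fix $L$, $n_L$, inputs $x_1,\dots,x_B$ and $\varepsilon>0$. With probability tending to one as $n\to\infty$, for all residuals and all interior layers,
> $$\|G_\ell\|_F^2\le(S+\varepsilon)\,|G_\ell u|^2\le(S+\varepsilon)\,\|G_\ell\|_*^2.$$
> This holds simultaneously for all weights within spectral distance $\omega$ of initialization, where $\omega>0$ depends on the fixed quantities but not on $n$. The constant $S$ cannot be lowered, even at initialization with $L=3$ and $n_L=1$.

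> **Theorem 2 (Alignment).** There is an absolute constant $\alpha>0$ with the following property. Fix $L$, $n_L$, inputs $x_1,\dots,x_B$ and any test input $x$. At initialization, with probability tending to one as $n\to\infty$, for all residuals and all $3\le\ell\le L-1$,
> $$|G_\ell h_{\ell-1}(x)|\ge\alpha\,\|G_\ell\|_F\,|h_{\ell-1}(x)|.$$
> For $\ell=2$, the inequality holds for at least one of $x$ and $-x$.

These theorems let the width grow after the batch is chosen. The next lets the batch size and the dimensions be far larger than the width. Discarding zero inputs, define the *moments* of a batch by
$$T_k=\sum_i|x_i|\,y_i\otimes(x_i/|x_i|)^{\otimes k},\qquad M_k=|T_k|^2.$$
Say that the batch has *degree at most* $\Lambda$ if $M_k\ge\Lambda^{-1}\sup_jM_j$ for some $k\le\Lambda$.

> **Theorem 3 (Finite width).** Let the batch, including its residuals, be fixed before the weights are drawn. Let $\ell$ be interior.
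>
> (a) For all $n,d,n_L,B$ and every batch,
> $$\mathbb E\|G_\ell\|_F^2\le C_L\,\mathbb E|G_\ell u|^2+C_L\,e^{-n/C}\Big(\sum_i|x_i||y_i|\Big)^2,$$
> where $C$ is absolute and $C_L$ depends only on $L$.
>
> (b) For all $\Lambda$ and $\varepsilon>0$ there is $n_0=n_0(L,\Lambda,\varepsilon)$, independent of $B$, $d$ and $n_L$, such that the following holds for $n\ge n_0$. Each batch of degree at most $\Lambda$ satisfies $\|G_\ell\|_F^2\le(S+\varepsilon)|G_\ell u|^2$ with probability at least $1-\varepsilon$.

The residuals of the first step are independent of the weights if, for instance, the initial output is subtracted from the model.

### 1.2 Summary of contributions

- We find the worst-case stable rank of interior gradients in wide random ReLU networks. One direction, known in advance, always carries over 9% of the squared Frobenius norm.
- At initialization and large width, we remove the batch assumptions from both steps of the spectral derivation. The update $-\eta G_\ell/\|G_\ell\|_F$ has spectral norm between $\eta/3.26$ and $\eta$. For $\ell\ge3$, it stretches the incoming features of any given input by at least $\alpha\eta$.
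- We prove finite-width bounds that assume no relation between batch size and width.
- We show that the bound fails for a polynomial activation, for the first and last layers, and for every Schatten $p$-norm with $p<2$ in place of the Frobenius norm.

## 2 Preliminaries

Throughout, $C$ denotes an absolute constant that may change between lines. By homogeneity we may move $|x_i|$ into $y_i$ and merge equal inputs. We therefore take the $x_i$ to be distinct unit vectors, and write $\rho_{ij}=\langle x_i,x_j\rangle$.

**Power series.** Let $[P]_k$ be the coefficient of $\rho^k$ in $P(\rho)$. Write $P\preceq Q$ if $[P]_k\le[Q]_k$ for all $k$. All our series converge absolutely on the closed unit disk. The order $\preceq$ is preserved under multiplication by a series $K\succeq0$, and under substitution of such a series when $K(1)\le1$. Moreover,
$$\sum_{i,j}\langle y_i,y_j\rangle P(\rho_{ij})=\sum_k[P]_kM_k.\tag{1}$$

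**ReLU kernels.** The arc-cosine kernels (Cho and Saul, 2009) are
$$\kappa_0(\rho)=\frac12+\frac{\arcsin\rho}\pi,\qquad \kappa_1(\rho)=\frac1\pi+\int_0^\rho\kappa_0=\sum_ka_k\rho^k.$$
Both have nonnegative coefficients summing to one. We have $a_0=1/\pi$, $a_1=1/2$, $a_2=1/(2\pi)$, and $a_k=0$ for odd $k\ge3$. For even $k\ge2$,
$$\frac{a_{k+2}}{a_k}=\frac{(k-1)^2}{(k+1)(k+2)},\qquad a_k=\Theta(k^{-5/2}).\tag{2}$$
Set $K_0(\rho)=\rho$, $K_\ell=\kappa_1\circ K_{\ell-1}$ and $D_\ell=\prod_{j=\ell}^{L-1}\kappa_0\circ K_{j-1}$, with $D_L=1$.

**Fixed inputs at large width.** We use the standard limits behind the neural tangent kernel (Yang, 2020). For fixed $y,y'$, fixed unit vectors $x,x'$ with inner product $\rho$, and $1\le\ell\le L-1$,
$$\begin{gathered}\langle h_\ell(x),h_\ell(x')\rangle\to K_\ell(\rho),\qquad \langle h_\ell(x),u\rangle\to\pi^{-1/2},\\ \langle\delta_\ell(x,y),\delta_\ell(x',y')\rangle\to\langle y,y'\rangle D_\ell(\rho)\end{gathered}\tag{3}$$
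in probability. Also, the empirical distributions of the coordinates of $\sqrt n\,W_\ell h_{\ell-1}$ and $\sqrt n\,W_{\ell+1}^\top\delta_{\ell+1}$ converge, with their moments, to centered Gaussians. The quantities in (3) are bounded by products of $|W_1x|$, $|W_L^\top y|$, their primed versions, and spectral norms of the square weight matrices. So (3) also holds in every $L^p$, $p<\infty$.

**Hermite expansions.** Let $F$ be a square-integrable Hilbert-valued function of $g\sim N(0,I_n)$, possibly depending on further independent randomness. Let $\mathcal E_k(F)$ be the squared $L^2$ norm of its Hermite component of degree $k$ in $g$. If $g,g'$ are $\rho$-correlated, Mehler's formula gives $\mathbb E\langle F(g),F(g')\rangle=\sum_k\mathcal E_k(F)\rho^k$ (Janson, 1997). Hence, for an $n\times d$ standard Gaussian matrix $Z$,
$$\mathbb E\Big|\sum_iy_i\otimes F(Zx_i)\Big|^2=\sum_k\mathcal E_k(F)\,M_k.\tag{4}$$

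## 3 ReLU gates force low stable rank

We first treat a single layer, where a short argument gives a slightly worse constant. We then sharpen it and pass to deep networks.

### 3.1 Warmup: one layer whose inputs share a component

**Proposition 4.** Let $0<c\le1/2$. Let $h_i$ and $e$ be unit vectors with $\langle h_i,e\rangle=\sqrt c$ for all $i$. Suppose that $\langle\delta_i,\delta_j\rangle=\kappa_0(\langle h_i,h_j\rangle)P_{ij}$, where $P$ is positive semidefinite. Then $G=\sum_i\delta_ih_i^\top$ satisfies
$$\|G\|_F^2\le(2/c^2-1)\,|Ge|^2.$$

*Proof.* Expand $\kappa_0(c+s)=\sum_pt_ps^p$ for $|s|\le1-c$. All $t_p$ are positive. Put $q=1-c^2$. The equation $(1-\rho^2)\kappa_0''=\rho\kappa_0'$ gives
$$q\,p(p+1)\,t_{p+1}=c\,p(2p-1)\,t_p+(p-1)^2t_{p-1}\qquad(p\ge1).\tag{5}$$
Dropping the last term yields
$$\frac{t_p}{t_{p+1}}\le\frac qc\cdot\frac{p+1}{2p-1}\le\frac{2q}c\qquad(p\ge1).\tag{6}$$
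Also $t_0/t_1=(\pi/2+\arcsin c)\sqrt q<3\le2q/c$.

The matrix $Q_{ij}=\langle h_i,h_j\rangle-c$ is positive semidefinite with diagonal $1-c$. By the Schur product theorem, $N_p=\sum_{i,j}P_{ij}Q_{ij}^p\ge0$. Now
$$|Ge|^2=c\sum_pt_pN_p,\qquad \|G\|_F^2=c\sum_pt_pN_p+\sum_pt_pN_{p+1}.$$
The last sum is at most $(2q/c)\sum_pt_pN_p$, and $1+2q/c^2=2/c^2-1$. ∎

By (3), interior layers meet these hypotheses in the limit with $c=1/\pi$. This already bounds their stable rank by $2\pi^2-1<19$. For a network with one hidden layer and inputs $(x,1)/\sqrt2$, $|x|=1$, the Gram identity holds exactly in expectation with $c=1/2$. So $\mathbb E\|G_1\|_F^2\le7\,\mathbb E\|G_1\|_*^2$ at every width and for every fixed batch.

#### 3.1.1 Key intuitions

**The spike sees everything the bulk sees.** The bulk weights the moment $N_p$ by $t_{p-1}$, and the spike weights it by $ct_p$. Labels decide which moments are large, but have no effect on these weights.

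**Discontinuous gates prevent cancellation.** The jump of $\phi'$ makes the gate kernel singular, so its coefficients cannot fall abruptly. For a polynomial activation they eventually vanish, and labels can hide a moment from the spike.

### 3.2 Extensions: the optimal constant, depth, and nearby weights

The inputs of an interior layer are themselves ReLU features. Using this gives the optimal constant. Let $b=\kappa_0\circ\kappa_1$, with coefficients $b_k$.

**Lemma 5.** All $b_k$ are positive, and $\kappa_1b\preceq(S/\pi)\,b$, with equality in degree three.

The proof is in Appendix A. This one inequality handles every depth.

*Proof of Theorem 1.* Both $\|G_\ell\|_F^2$ and $|G_\ell u|^2$ are quadratic forms on the fixed finite-dimensional space of residuals. By (1) and (3), they converge respectively to
$$\sum_k[K_{\ell-1}D_\ell]_kM_k\qquad\text{and}\qquad\frac1\pi\sum_k[D_\ell]_kM_k.\tag{7}$$
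Substitute $K_{\ell-2}$ into Lemma 5 and multiply by $D_{\ell+1}$. This gives
$$K_{\ell-1}D_\ell\preceq(S/\pi)D_\ell,\tag{8}$$
so the first form is at most $S$ times the second.

All coefficients of $D_\ell$ are positive, since $b_k>0$, $[K_{\ell-2}]_1>0$ and $D_{\ell+1}(0)>0$. If all $M_k$ vanish then all $y_i$ vanish, because polynomials separate distinct points. Both forms in (7) are therefore positive definite. The inequality with constant $S+\varepsilon$ thus holds for all pairs of forms close enough to (7). This proves the claim at initialization.

Now perturb each weight matrix by at most $\omega\le1$ in spectral norm. The following estimates hold with probability tending to one, uniformly in the perturbation, with constants independent of $n$ and $\omega$. Preactivations and features change by $O(\omega)$. A gate can flip only if its initial preactivation has magnitude at most $\sqrt{\omega/n}$, or changes by more than that. So an $O(\sqrt\omega)$ fraction of the gates flip.

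For $y$ in a fixed basis, the coordinates of $\sqrt n\,W_{\ell+1}^\top\delta_{\ell+1}$ have bounded empirical fourth moment. By Cauchy–Schwarz, the flipped coordinates of $W_{\ell+1}^\top\delta_{\ell+1}$ have norm $O(\omega^{1/8})$. Downward induction on $\ell$ shows that each $\delta_\ell$ changes by $O(\omega^{1/8})$, and so do the two forms. A small $\omega$ therefore suffices.

Optimality of $S$ is proved in Section 5.1. ∎

### 3.3 Alignment with every input

Applying $G_\ell$ to a feature vector reweights the batch by kernel values. We show that this reweighting has a bounded inverse.

*Proof of Theorem 2.* Take $|x|=1$ and $\ell\ge3$. By positive definiteness of (7), it suffices to prove the inequality for the limiting forms and then halve $\alpha$. Put
$$r_{ij}=K_{\ell-3}(\rho_{ij}),\qquad s_i=K_{\ell-3}(\langle x_i,x\rangle),\qquad P_{ij}=\langle y_i,y_j\rangle D_{\ell+1}(\rho_{ij}).$$
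The matrices $P$ and $r-ss^\top$ are positive semidefinite. Define a seminorm on $\mathbb R^B$ by
$$\|\xi\|_\delta^2=\sum_{i,j}\xi_i\xi_j\,b(\kappa_1(r_{ij}))\,P_{ij}.$$
Functions and products of vectors are taken entrywise. In the limit, $|G_\ell h_{\ell-1}(x)|=\|K_2(s)\|_\delta$, while $\|G_\ell\|_F^2\le(S/\pi)\|\mathbf 1\|_\delta^2$ by (8).

*Multiplication by powers of $s$.* Since $\rho^2\preceq2\pi\kappa_1$, Lemma 5 gives $\rho^2b\preceq2Sb$. Substituting $\kappa_1$ gives $\kappa_1^2\cdot(b\circ\kappa_1)\preceq2S\,(b\circ\kappa_1)$. By (2), $[\kappa_1^2]_k\ge(1+k)^{-5/2}/C$ for all $k$, both odd and even. Hence
$$\rho^k\cdot(b\circ\kappa_1)\preceq C(1+k)^{5/2}\,(b\circ\kappa_1).$$
The matrix $(r_{ij}^k-s_i^ks_j^k)$ is positive semidefinite, so the Schur product theorem yields
$$\|s^k\xi\|_\delta\le C(1+k)^{5/4}\|\xi\|_\delta.\tag{9}$$

*Inverting $K_2$.* Let $\mathcal A$ be the Banach algebra of power series with $\sum_k|c_k|(1+k)^{5/4}<\infty$. An element of $\mathcal A$ with no zero in the closed unit disk is invertible in $\mathcal A$ (Gelfand et al., 1964).

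By (2), $\kappa_1$ is the generating function of an integer variable $X$ with a finite moment of order $5/4$. The series $K_2$ generates a sum of $X$ independent copies of $X$. That sum has a finite moment of the same order by Minkowski's inequality, so $K_2\in\mathcal A$.

For complex $|\rho|\le1$ with real part $\lambda$, we have $\operatorname{Re}\rho^2\ge2\lambda^2-1$. Since $\sum_{k\ge4}a_k<0.023$,
$$\operatorname{Re}\kappa_1(\rho)\ge\frac1\pi+\frac\lambda2+\frac{2\lambda^2-1}{2\pi}-0.023\ge\frac1{2\pi}-\frac\pi{16}-0.023>-0.07.$$
As $|\kappa_1(\rho)|\le1$, it follows that
$$\operatorname{Re}K_2(\rho)\ge\frac1\pi-0.035-\Big(\frac12-\frac1\pi\Big)>0.$$
Thus $1/K_2=\sum_kc_k\rho^k$ lies in $\mathcal A$. By (9),
$$\|\mathbf 1\|_\delta\le\sum_k|c_k|\,\|s^kK_2(s)\|_\delta\le C\|K_2(s)\|_\delta.$$

For $\ell=2$, take $s_i=\langle x_i,x\rangle$ and use $b(\rho_{ij})$ in the seminorm. Then (9) follows from $\kappa_1^2b\preceq(S/\pi)^2b$. The series $\kappa_1(\rho)+\kappa_1(-\rho)$ has no zero in the closed disk, since $a_0>\sum_{k\ge2}a_k$. Inverting it gives $\|G_2\|_F\le C|G_2(h_1(x)+h_1(-x))|$, which proves the last claim. ∎

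## 4 Batches larger than the width

At finite width, each kernel entry in (3) has an error. Summing these errors over a large batch can swamp a gradient in which most examples cancel. Identity (4) avoids this by separating the network, which enters through $\mathcal E_k$, from the batch, which enters through $M_k$. Appendix B proves both parts of Theorem 3 this way.

**Every batch, in mean square.** The hypothesis of Proposition 4 fails at finite width, because $\langle h,u\rangle/|h|$ varies between inputs. We instead expand the gradient in tensor powers of $h$. Tensors with many factors of $u$ are visible in $G_\ell u$. The remaining tensors are smooth enough to have $\mathcal E_k=O(k^{-5/2})$, and $G_\ell u$ carries at least that much in every degree.

**The optimal constant, with high probability.** After truncation in Hermite degree, the variance of $\|G_\ell\|_F^2$ is governed by one polynomial in the inner products of four examples. Convergence for fixed batches forces its coefficients to zero. This gives convergence uniformly over all batches, relative to $\sup_kM_k$.

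The degree condition is mild. It holds whenever $|T_k|\ge\Lambda^{-1/2}\sum_i|y_i|$ for some $k\le\Lambda$. It also holds for *arbitrary residuals* on $B\le d^p$ unit inputs with $|\rho_{ij}|\le d^{-1/4}$ for $i\ne j$, where $d\ge2$ and $p$ is a positive integer. Indeed, for $k\ge4p+4$, Gershgorin's theorem places $M_k$ between $\frac12$ and $\frac32$ times $\sum_i|y_i|^2$. Such a batch has degree at most $4p+4$.

## 5 Sharpness and contrasts

Take $L=3$, $\ell=2$ and $n_L=1$. The singular values of $G_2$ depend continuously on the forward and backward Gram matrices. Realize the limits of these matrices by the features $\bigoplus_i\sqrt{a_i}\,x^{\otimes i}$ and $y\bigoplus_j\sqrt{b_j}\,x^{\otimes j}$. The limiting singular values are then those of a block operator $\Gamma$. Its $(j,i)$ block is $\sqrt{a_ib_j}\,T_{i+j}$, read as a matrix with $j$ row indices and $i$ column indices.

### 5.1 The constant is optimal

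Let the inputs be all of $\{\pm d^{-1/2}\}^d$. For disjoint triples of coordinates $I_1,\dots,I_r$, take
$$y(x)=2^{-d}\sum_{m=1}^r\prod_{j\in I_m}\operatorname{sign}(x_j).$$
Then $M_k=r\lambda_k$. Here $\lambda_k$ is the probability that, in $k$ uniform draws from $\{1,\dots,d\}$, the elements drawn an odd number of times are exactly those of $I_1$.

We have $\lambda_k=0$ for $k<3$ and $\lambda_3=6/d^3$. By symmetry, $\binom d3\lambda_k\le1$. For fixed $k>3$ some draw must repeat, so $\binom d3\lambda_k\to0$ as $d\to\infty$. By dominated convergence, the blocks with $i+j\ne3$ have total squared Frobenius norm $o(M_3)$.

The blocks with $i+j=3$ act between mutually orthogonal subspaces. By the equality in Lemma 5, their total squared Frobenius norm is $S\,a_0b_3M_3$. They behave as follows.

- The block $i=0$ has rank one and squared norm $a_0b_3M_3$.
- The block $i=3$ vanishes, since $a_3=0$.
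- The blocks $i=1,2$ each have $3r$ equal nonzero singular values.

Take $r=4$. Since $S-1<12$, the block $i=0$ has the largest singular value. Hence $\operatorname{srank}(\Gamma)\to S$ as $d\to\infty$. This completes the proof of Theorem 1. ∎

### 5.2 Contrast to other notions of rank

In the same example, the block $i=1$ holds a fixed share of the squared Frobenius norm and spreads it over $3r$ singular values. For $1\le p<2$ and large $d$, the Schatten $p$-norm therefore exceeds the Frobenius norm by a factor of at least $r^{1/p-1/2}/C$. In particular, bounded stable rank coexists with an unbounded ratio of nuclear to Frobenius norm. The latter is the regime in which Davis and Drusvyatskiy (2025) find orthogonalized updates useful.

### 5.3 Contrast to low-rank activations

Yang, Simon and Bernstein observe that the stacked forward vectors and the stacked backward vectors both have low stable rank. This alone does not imply the same for the gradient.

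Replace ReLU by $z+z^2$, with unit-variance preactivations. The forward and backward kernels are then quadratic polynomials $\tilde a,\tilde b$ with positive coefficients. For every batch, the two stacks have limiting stable ranks at most $\tilde a(1)/\tilde a(0)$ and $\tilde b(1)/\tilde b(0)$. Now use $r$ disjoint quadruples in Section 5.1. Only the $(2,2)$ block survives, and the gradient has stable rank $6r$.

### 5.4 Contrast to outer layers and arbitrary weights

Return to ReLU. For inputs $\pm e_1,\dots,\pm e_d$ with all residuals equal to one, (3) gives $G_1^\top G_1\to2I_d$. So the first layer can have stable rank $d$. If the last hidden features are linearly independent, suitable residuals give $G_L$ stable rank $\min(B,n_L)$.

The spectral condition alone does not suffice either. Take $d=n=n_L$ and $W_1=W_2=W_3=I$, and let the inputs be a basis lying in the open positive orthant. Then $G_2=\sum_iy_ix_i^\top$ can be any matrix.

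## 6 Related work

**Low-rank gradients.** The closest earlier result is that of Yang, Simon and Bernstein (2023). It bounds stable rank as width grows at a fixed batch size, throughout training and for many architectures. Galanti et al. (2022) also use rank bounds that grow with the batch. For two-layer networks, Ba et al. (2022) find a rank-one spike with Gaussian inputs, and Sonthalia et al. (2025) find two dominant components with spiked inputs. Davis and Drusvyatskiy (2025) bound the stable rank of post-activation matrices, and the importance of the activation mean appears there. We know of no earlier bound on the stable rank of the gradient that is uniform over inputs, labels and batch sizes.

**Kernel power series.** Hermite expansions of network kernels were developed by Daniely et al. (2016). Chen and Xu (2021) compare kernels through their Maclaurin coefficients, an idea that we borrow. Asymptotic methods like theirs would give Lemma 5 with an unspecified constant. Bietti and Bach (2021) and Murray et al. (2023) study the spectra of the kernels themselves. Our object is the spectrum of the gradient matrix, including at finite width.

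**Standard tools.** The gate-counting argument in Section 3.2 follows Allen-Zhu et al. (2019). The inversion in Section 3.3 is the weighted form of Wiener's lemma.

## 7 Conclusion

In wide ReLU perceptrons at Gaussian initialization, no choice of data or labels gives an interior gradient a stable rank above $10.62$. From the third layer on, no choice misaligns it with the features of a given input. At initialization, the two properties behind the spectral derivation thus need no small-batch assumption.

We have not proved that the bound lasts through all of feature learning. Theorem 1 covers any run that stays within a width-independent spectral distance of initialization, but that distance depends on the inputs. Section 5.4 shows that going further must use more about training than the spectral condition. Smooth activations such as $\tanh$ also remain open.

## References

- Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
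- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*, 2022.
- A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
- D. Davis and D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.
- T. Galanti, Z. Siegel, A. Gupte and T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794, 2022.
- I. Gelfand, D. Raikov and G. Shilov. *Commutative Normed Rings*. Chelsea, 1964.
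- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- M. Murray, H. Jin, B. Bowman and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023.
- R. Sonthalia, M. Murray and G. Montúfar. Low rank gradients and where to find them. arXiv:2510.01303, 2025.
- T. Vogels, S. P. Karimireddy and M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. *NeurIPS*, 2019.
- G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- G. Yang, J. B. Simon and J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.
- J. Zhao, Z. Zhang, B. Chen, Z. Wang, A. Anandkumar and Y. Tian. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A Proof of Lemma 5

Use the coefficients $t_p$ of Section 3.1 with $c=1/\pi$. Write
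$$\kappa_1=c+w,\qquad w=\rho/2+v,\qquad v=\sum_{k\ge2}a_k\rho^k,$$
where $v$ is even. Then $b=\sum_pt_pw^p$, so $b_k\ge t_k2^{-k}>0$.

Put $\tau_p=t_p/t_1$, $R=(S-1)/\pi$ and $\gamma_p=R\tau_p-\tau_{p-1}$. Then
$$(S/\pi-\kappa_1)\,b=t_1\Big(R\tau_0+\sum_{p\ge1}\gamma_pw^p\Big).$$
We must show that $\sigma_k=\sum_{p\ge1}\gamma_p[w^p]_k$ is nonnegative for all $k\ge1$, and that $\sigma_3=0$.

By (5), $\tau_2=c/(2q)$ and $\tau_3=(1+2c^2)/(6q^2)$. The definition of $S$ is equivalent to
$$R=\frac{3cq(8q+1)}{1+2c^2+12c^2q}=\frac{a_2+\tau_2/8}{a_2\tau_2+\tau_3/8}=3.0618\ldots$$
This says exactly that $\sigma_3=\gamma_2a_2+\gamma_3/8=0$. To four decimal places, the formula for $t_0/t_1$ and the recursion (5) give
$$(\tau_0,\dots,\tau_5)=(1.7962,\ 1,\ 0.1771,\ 0.2482,\ 0.1756,\ 0.2113).$$
Consequently
$$\gamma_1>1.26,\qquad\gamma_2>-0.46,\qquad\gamma_3>0.58,\qquad\gamma_4>0.28,\qquad\gamma_5>0.47.$$
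For $p\ge3$, (6) gives $\tau_{p-1}/\tau_p\le q/c<2.83<R$. Thus $\gamma_2$ is the only negative coefficient.

**Degrees one and two.** We have $\sigma_1=\gamma_1/2>0$ and $\sigma_2=\gamma_1a_2+\gamma_2/4>0$.

**Even $k\ge4$.** Here $[w^2]_k=[v^2]_k$, and $[v^2]_4=(6/\pi)a_4$. By (2), $k^4a_k$ increases along even $k\ge2$. Separating the term with $a_2$, we get for even $k\ge6$
$$[v^2]_k\le2\sum_{2\le j\le k/2}a_ja_{k-j}\le2\big((3/2)^4a_2+16\cdot0.023\big)a_k<2.5\,a_k.$$
In both cases $\sigma_k\ge(1.26-0.46\cdot2.5)a_k>0$.

**Odd $k\ge5$.** Here $[w^2]_k=a_{k-1}$ and $[w^4]_k\ge a_{k-3}/2$. For $k=5,7$, (2) gives $a_{k-3}\ge\frac{10}3a_{k-1}$, and $0.28\cdot\frac53>0.46$. For $k\ge9$, the binomial expansion also gives
$$[w^3]_k=\tfrac32[v^2]_{k-1}\ge3a_2a_{k-3},\qquad[w^5]_k\ge\tfrac54[v^2]_{k-3}\ge\tfrac52a_2a_{k-5}.$$
The even coefficients $a_j$ decrease, so
$$\sigma_k\ge\big(-0.46+0.58\cdot3a_2+0.14+0.47\cdot\tfrac52a_2\big)a_{k-1}>0.\qquad∎$$

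## B Finite-width theory

Write $h(g)=\sqrt{2/n}\,\phi(g)$ and $\hat h=h/|h|$. Let $H_k$ be the orthonormal Hermite polynomials. They satisfy $H_k(0)^2\le C(1+k)^{-1/2}$, and the $k$th Hermite coefficient of $\phi$ has square $a_k/2$.

### B.1 Smooth functions of ReLU features

**Lemma 6.** Let $\Phi$ be a Hilbert-valued $C^3$ function on $\mathbb R^n$. Suppose that $\Phi$ and its first three derivatives, viewed as multilinear maps, have norm at most one. Then $F(g)=\Phi(h(g))$ satisfies $\mathcal E_k(F)\le C(1+k)^{-5/2}$.

*Proof.* We may assume $k\ge6$. If $g,g'$ have correlation $1-1/m$, Mehler's formula shows that any square-integrable $V$ satisfies
$$\sum_{j\ge m}\mathcal E_j(V)\le C\,\mathbb E|V(g)-V(g')|^2.\tag{10}$$
For this pair, $\mathbb E|h(g)-h(g')|^2\le4/m$, and each coordinate changes sign with probability at most $Cm^{-1/2}$.

Gaussian integration by parts gives $k(k-1)\mathcal E_k(F)=\sum_{i,j}\mathcal E_{k-2}(\partial_i\partial_jF)$. Here derivatives and their Hermite coefficients are understood distributionally. With $\Phi_j,\Phi_{ij}$ denoting partial derivatives evaluated at $h(g)$,
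$$\partial_i\partial_jF=\frac2n\mathbf 1\{g_i>0,\ g_j>0\}\,\Phi_{ij}+\mathbf 1\{i=j\}\sqrt{\frac2n}\,\operatorname{Dirac}(g_j)\,\Phi_j\big|_{g_j=0}.$$
By (10), each of the $n^2$ terms of the first kind has $\mathcal E_{k-2}\le Cn^{-2}k^{-1/2}$.

A term of the second kind is a product of factors depending on disjoint variables. Its value of $\mathcal E_{k-2}$ is therefore at most
$$\frac Cn\sum_{m=0}^{k-2}(k-1-m)^{-1/2}\,\mathcal E_m\big(\Phi_j|_{g_j=0}\big).$$
The indices $m\le k/2$ contribute at most $Cn^{-1}k^{-1/2}$. By (10), the others contribute at most $Cn^{-1}k^{-1}$. Summing over $i,j$ gives $k(k-1)\mathcal E_k(F)\le Ck^{-1/2}$. ∎

### B.2 Proof of Theorem 3(a)

The triangle inequality gives $\mathbb E\|G_\ell\|_F^2\le C_L(\sum_i|x_i||y_i|)^2$. So we may assume that $n$ exceeds any given absolute constant.

Condition on $W_1,\dots,W_{\ell-2}$, and regard the vectors $h_{\ell-2}(x_i)$ as the inputs. Normalize them, moving their norms into the residuals. For this new batch put
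$$Y=\sum_i|y_i|,\qquad N=\sum_k(1+k)^{-5/2}M_k.$$
Then $M_k\le Y^2$. Since $\mathbb E|h_{\ell-2}(x)|^2=|x|^2$, the average of $Y^2$ over the conditioned layers is at most the squared sum in the theorem. It thus suffices to prove the conditional bound with $Y^2$ in the error term. The features entering layer $\ell$ are $h_i=h(Zx_i)$, with $Z$ standard Gaussian. Terms with $h_i=0$ vanish and are omitted.

**Step 1: integrate out the upper layers.** Given $h\ne0$, the vector $\delta_\ell$ is a function of the standard Gaussian vector $z=\sqrt{n/2}\,W_\ell\hat h$ and the later weights. It is linear in $W_L^\top y$. Let $d_p=\mathcal E_p(\delta_\ell)$ with respect to $z$, for a unit residual. Mehler's formula gives
$$\mathbb E\big[\langle\delta_\ell(x_i,y_i),\delta_\ell(x_j,y_j)\rangle\,\big|\,Z\big]=\langle y_i,y_j\rangle\sum_pd_p\langle\hat h_i,\hat h_j\rangle^p,\qquad\sum_pd_p\le C_L.$$

We also need a lower bound on $d_3$. Test $\delta_\ell$ against $\zeta=H_3(z)\odot W_{\ell+1}^\top\cdots W_L^\top y$, which has Hermite degree three in $z$ and satisfies $\mathbb E|\zeta|^2=2^{L-\ell}$. Integrate from the top layer down, using
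$$\mathbb E[W_L^\top yy^\top W_L]=\tfrac2nI,\qquad\mathbb E\big[W^\top\operatorname{diag}(\mathbf 1\{Wh>0\})\,W\big]=I\quad(h\ne0).$$
A layer with zero output has all its gates closed, so that case contributes nothing. We obtain
$$\mathbb E\langle\delta_\ell,\zeta\rangle=2\,\mathbb E[\mathbf 1\{z_1>0\}H_3(z_1)]=-(3\pi)^{-1/2}.$$
By Cauchy–Schwarz, $d_3\ge2^{\ell-L}/(3\pi)$.

Let $U_p=\sum_i|h_i|\,y_i\otimes\hat h_i^{\otimes(p+1)}$, and let $U_pu$ denote contraction of its last factor with $u$. Then
$$\mathbb E\|G_\ell\|_F^2=\sum_pd_p\,\mathbb E|U_p|^2,\qquad\mathbb E|G_\ell u|^2=\sum_pd_p\,\mathbb E|U_pu|^2.\tag{11}$$

**Step 2: count factors of $u$.** Choose an orthonormal basis of $\mathbb R^n$ containing $u$. Let $\Pi_p$ project onto the basis tensors in which fewer than $(p+1)/8$ of the $p+1$ factors equal $u$. The tensor $U_p$ is symmetric in these factors. So $|U_pu|^2$ is the sum of its squared coordinates, each weighted by its fraction of factors equal to $u$. Hence
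$$|U_p|^2\le8|U_pu|^2+|\Pi_pU_p|^2.\tag{12}$$

**Step 3: bound the remainder.** Let $\chi(h)\in[0,1]$ be a fixed smooth function of the pair $(|h|,\langle h,u\rangle)$. Choose it to equal one near $(1,\pi^{-1/2})$ and to be supported where $\frac12\le|h|\le2$ and $\langle\hat h,u\rangle\ge\frac12$. Gaussian concentration gives $\mathbb P(\chi(h(g))\ne1)\le Ce^{-n/C}$. By Cauchy–Schwarz and (4), inserting $\chi(h_i)$ into the sum defining $U_p$ changes it by at most $Ce^{-n/C}Y^2$ in squared $L^2$ norm, uniformly in $p$.

Consider $\Phi(h)=\chi(h)|h|\,\Pi_p\hat h^{\otimes(p+1)}$. A derivative of order at most three, in unit directions, is a sum of at most $C(p+1)^3$ terms. Each is a bounded multiple of $\Pi_p$ applied to a tensor product of unit vectors, all but at most three of which equal $\hat h$.

For unit vectors $v_0,\dots,v_p$, the quantity $|\Pi_p(v_0\otimes\dots\otimes v_p)|^2$ is the probability that independent Bernoulli variables with means $\langle v_j,u\rangle^2$ sum to less than $(p+1)/8$. On the support of $\chi$, all but three of these means are at least $1/4$. Hoeffding's inequality bounds the probability by $Ce^{-p/C}$.

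So $\Phi$ and its first three derivatives are bounded uniformly in $p$ and $n$. Lemma 6 and (4) give
$$\mathbb E|\Pi_pU_p|^2\le CN+Ce^{-n/C}Y^2.\tag{13}$$

**Step 4: find the remainder inside the spike.** Let $\theta(h)=\chi(h)\langle h,u\rangle/|h|^3$ and $F(g)=\theta(h(g))\,h(g)^{\otimes3}$. After insertion of $\chi$, the tensor $U_3u$ equals $\sum_iy_i\otimes F(Zx_i)$. We claim that
$$\mathcal E_k(F)\ge(1+k)^{-5/2}/C\qquad\text{for all }k.\tag{14}$$

Write $k=j+\nu$, with $j$ even and $\nu\in\{0,1\}$. The coefficient of $H_j(g_1)g_2^\nu$ in the $(1,2,3)$ coordinate of $F$ is $(2/n)^{3/2}\,\mathbb E[H_j(g_1)\phi(g_1)\psi(g_1)]$, where
$$\psi(s)=\mathbb E\big[g_2^\nu\,\phi(g_2)\phi(g_3)\,\theta(h(g))\,\big|\,g_1=s\big].$$
As $n\to\infty$, $\psi(0)$ tends to a positive constant for either value of $\nu$. The first three derivatives of $\theta$ are bounded, so those of $\psi$ on $[0,\infty)$ are $O(n^{-1/2})$.

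Write $\phi\psi=\psi(0)\phi+\beta$. The remainder $\beta$ has Gaussian $L^2$ norm $O(n^{-1/2})$, and
$$\beta'''=2\psi'(0+)\operatorname{Dirac}(s)+\mathbf 1\{s>0\}\,(3\psi''+s\psi''').$$
Three integrations by parts bound its $j$th Hermite coefficient by $Cn^{-1/2}(1+j)^{-3/2}$. The corresponding coefficient of $\phi$ has magnitude $\sqrt{a_j/2}\ge(1+j)^{-5/4}/C$. The term $\psi(0)\phi$ therefore dominates for all even $j$ once $n$ exceeds an absolute constant. Summing over the $n(n-1)(n-2)$ coordinates of $F$ with distinct indices proves (14).

By (4) and (14),
$$N\le C\,\mathbb E|U_3u|^2+Ce^{-n/C}Y^2.$$
By (11), $\mathbb E|U_3u|^2\le d_3^{-1}\,\mathbb E|G_\ell u|^2$. Insert these bounds into (13), and sum the expectation of (12) against $d_p$. This proves part (a). ∎

### B.3 Proof of Theorem 3(b)

Rescale the residuals so that $\sup_kM_k=1$, the zero case being trivial. Let $X(x,y)$ be either $\delta_\ell h_{\ell-1}^\top$ or $\delta_\ell\langle h_{\ell-1},u\rangle$. Let $A$ be $K_{\ell-1}D_\ell$ or $D_\ell/\pi$ respectively. Put $\Xi=\sum_iX(x_i,y_i)$. We show that
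$$\mathbb E\,\Big|\,|\Xi|^2-\sum_k[A]_kM_k\Big|\to0\qquad\text{uniformly over all batches, }d\text{ and }n_L.\tag{15}$$
This suffices. A batch of degree at most $\Lambda$ has
$$\sum_k[D_\ell]_kM_k\ge\Lambda^{-1}\min_{k\le\Lambda}[D_\ell]_k>0,$$
so part (b) follows from (8), (15) and Markov's inequality.

**Step 1: truncate.** Expand $X$ in Hermite polynomials of $\sqrt{n/2}\,W_1x$. Mehler's formula gives
$$\mathbb E\langle X(x,y),X(x',y')\rangle=\langle y,y'\rangle A_n(\langle x,x'\rangle),$$
where $A_n\succeq0$ does not depend on $d$ or $n_L$. By (3), $A_n\to A$ pointwise on $[0,1]$. The continuity theorem for generating functions and Scheffé's lemma show that the coefficients converge in $\ell^1$.

Let $X^J$ and $\Xi^J$ be the truncations to degree at most $J$. Then
$$\mathbb E|\Xi-\Xi^J|^2\le\sum_{k>J}[A_n]_k,\qquad\mathbb E|\Xi^J|^2=\sum_{k\le J}[A_n]_kM_k.$$
It remains to show that, for each fixed $J$, $\operatorname{Var}|\Xi^J|^2\to0$ uniformly.

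**Step 2: truncated kernels concentrate at fixed inputs.** Fix $\eta\in(0,1)$. By the Weierstrass theorem, there is a polynomial $Q$ with $|Q(2^{-k})-\mathbf 1\{k\le J\}|\le\eta$ for all $k\ge0$. Let $\mathcal N_t$ be the Gaussian noise operator, which multiplies the component of degree $k$ by $t^k$. Then $X^J$ is within $O(\eta)$ of $\sum_m[Q]_m\mathcal N_{2^{-m}}X$ in $L^2$.

Enlarge the input space by new orthonormal directions $e_1,\dots,e_r$, with independent Gaussian columns in $W_1$. Then $\mathcal N_tX(x,y)$ is within $O(r^{-1/2})$ in $L^2$ of
$$\frac1r\sum_{j\le r}X\big(tx+\sqrt{1-t^2}\,e_j,\ y\big),$$
because the summands are conditionally independent with that mean.

Thus, uniformly in $n$, $X^J(x,y)$ is within $O(\eta)$ in $L^2$ of a fixed finite linear combination of values of $X$. Inner products of such combinations converge to constants by (3). Letting $\eta\to0$, we find that $\langle X^J(x,y),X^J(x',y')\rangle$ minus its mean tends to zero in $L^1$.

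Hypercontractivity in $W_1$, conditionally on the other weights, bounds this inner product in $L^4$ uniformly in $n$. Hence its variance tends to zero.

**Step 3: four examples control every batch.** For four examples, let
$$V_n=\operatorname{Cov}\big(\langle X_1^J,X_2^J\rangle,\ \langle X_3^J,X_4^J\rangle\big).$$
Each $X_a^J$ is a polynomial of degree at most $J$ in $W_1x_a$, and is linear in $W_L^\top y_a$. By Wick's formula, $V_n$ is a linear combination of the finitely many monomials
$$\langle y_a,y_b\rangle\langle y_{a'},y_{b'}\rangle\prod_{1\le i<j\le4}\langle x_i,x_j\rangle^{k_{ij}},\qquad k_{ij}\le J,$$
where $\{a,b\},\{a',b'\}$ is a pairing of $\{1,2,3,4\}$. The coefficients depend only on $n$, $L$, $\ell$, $J$ and the choice of $X$.

By Step 2, $V_n\to0$ at every fixed configuration. The monomials are linearly independent functions when $d=n_L=4$. So every coefficient tends to zero.

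Finally, $\operatorname{Var}|\Xi^J|^2$ is the sum of $V_n$ over all quadruples from the batch. Summing one monomial over all quadruples gives a full contraction of four moment tensors $T_k$, in which no tensor is contracted with itself. By Cauchy–Schwarz, its absolute value is at most the product of their norms, which is at most one. The variance is therefore bounded by the sum of the absolute values of the coefficients, whatever the batch. This proves (15). ∎
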